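# Exploiting Overlaps When Learning Gaussian Bayesian Networks from a Single Database

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference in a parameterized Gaussian Bayesian network presupposes a known network. This paper shows how to learn the network, including edge directions, from a single observation of each ground variable. We assume that a causal order is given within each class of parameterized random variables (PRVs) with identical logical variables. The order across classes is unknown.

The paper contributes (i) an exact reduction of the observed database to a family of intervention experiments and (ii) an algorithm, linear in the size of the database, that estimates every coefficient between overlapping PRVs. For a fixed schema, its standardized error is $O(n^{-1/4})$, where $n$ is the number of instances in the overlap. The bound holds uniformly over all parameter values and needs no faithfulness, sparsity, minimum edge strength, or bounded condition number. We also prove (iii) that this rate is optimal for every schema and every pair of PRVs from different classes. For large domains, the dependence on the number of PRVs is worst-case optimal up to a logarithmic factor. Finally, (iv) we characterize the schemas in which effects across classes are identifiable without the given orders.

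## 1 Introduction and Related Work

Parameterized models describe many objects at once by attaching logical variables (logvars) to random variables (randvars) [Poole, 2003]. For Gaussian Bayesian networks (GBNs), Hartwig *et al.* [2021; 2024] construct a lifted joint distribution that permits arbitrary overlaps between the logvars of parameterized randvars (PRVs). Their algorithms start from a given network, as does lifted causal inference [Luttermann *et al.*, 2024]. In an application, one usually has a single database instead, that is, one draw from the joint distribution. This paper asks how much of the network that draw reveals.

For independent samples from a propositional network, the known answer is discouraging. Causal effects have no uniformly consistent estimator, even under faithfulness [Robins *et al.*, 2003], and positive results restrict the parameters further [Spirtes and Zhang, 2014]. Relational data offer additional ways to orient edges [Maier *et al.*, 2013; Arbour *et al.*, 2016; Lee and Honavar, 2016], and so do exchangeable data [Guo *et al.*, 2023]. The guarantees for recovering whole graphs in those settings rest on an independence oracle and some form of faithfulness. Weinstein and Blei [2024] and Ejaz and Bareinboim [2026] study the identification of effects when the graph is given.

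The following example, which uses the scenario of Hartwig *et al.* [2021], shows why overlaps help.

**Example 1** (Orienting an edge by an overlap)**.** *Consider the network*

$$\mathit{Effectiveness}(\mathit{Med})\to \mathit{Dose}(\mathit{Pat},\mathit{Med})\to \mathit{Severity}(\mathit{Pat}).$$

*Centering the table of doses by rows and columns removes both neighbors and exposes the noise variance of the doses. Comparing the patients' average doses removes only the effectiveness. Suitably scaled, these averages have exactly the noise variance if dose causes severity, and a larger variance if severity causes dose.*

We turn this observation into a method for arbitrary overlaps. Call two PRVs *twins* if they have the same logvars. The main result (Theorem 2) says that, given the causal order among twins, one complete database yields estimates and valid confidence intervals for all coefficients between overlapping PRVs, whatever the parameter values. Without twins, no order has to be given. For a fixed schema, the standardized error is $O(n^{-1/4})$, where $n$ counts the instances of the shared logvars. Theorem 4 gives matching lower bounds. To our knowledge, this is the first uniform finite-sample guarantee for learning the edge directions of a lifted network from a single database.

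Two ingredients have close predecessors. The first is the decomposition of a balanced table into analysis-of-variance strata [Nelder, 1965; Searle and Henderson, 1979]. Related contrasts remove fixed effects [Mundlak, 1978] and identify peer effects [Graham, 2008]. We show that, in a parameterized GBN, each stratum is an intervention on one and the same small network.

The second ingredient is the identifiability of GBNs with equal or known noise variances [Peters and Bühlmann, 2014; Loh and Bühlmann, 2014], together with the greedy ordering algorithms for such models [Ghoshal and Honorio, 2018; Chen *et al.*, 2019; Gao *et al.*, 2022]. Strieder and Drton [2023] give confidence sets in the equal-variance setting. Here, the variances are arbitrary and unknown, and finer strata supply them to coarser ones. The guarantees of the cited greedy algorithms depend on the weakest edge. We remove this dependence with a determinant potential.

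Section 2 fixes notation, and Section 3 gives the reduction. Section 4 presents the algorithm and its analysis. Section 5 examines twins, and Section 6 covers runtime and lower bounds.

## 2 Preliminaries and Notations

Each logvar $L$ has a domain of size $n_L\ge 2$. For a set $S$ of logvars, let

$$n_S=\prod_{L\in S}n_L,\qquad d_S=\prod_{L\in S}(n_L-1).$$

We write $\mathbf 1$ for an all-ones column, $\triangle$ for the symmetric difference, and $\preceq$ for the positive semidefinite order.

### 2.1 Parameterized Gaussian Bayesian Networks

There are $M$ PRVs, indexed by $1,\dots,M$. PRV $j$ has a set $\boldsymbol L_j$ of at most $r$ logvars, and $\boldsymbol X_j$ is the vector of its $n_{\boldsymbol L_j}$ groundings. A grounding is influenced by those groundings of a parent that agree with it on the shared logvars. The matrix that sums these groundings is the Kronecker product

$$\boldsymbol W_{ij}=\bigotimes_{L\in\boldsymbol L_i\cup\boldsymbol L_j}\begin{cases}\mathbf I_{n_L}&L\in\boldsymbol L_i\cap\boldsymbol L_j\\ \mathbf 1^T&L\in\boldsymbol L_i\setminus\boldsymbol L_j\\ \mathbf 1&L\in\boldsymbol L_j\setminus\boldsymbol L_i.\end{cases}$$

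**Definition 1.** *A* parameterized GBN *consists of a total order $\prec$ on the PRVs, means $\eta_j$, variances $\lambda_j>0$, and coefficients $\beta_{ij}$ that vanish unless $i\prec j$. Its groundings satisfy*

$$\boldsymbol X_j-\eta_j\mathbf 1=\sum_i\beta_{ij}\boldsymbol W_{ij}(\boldsymbol X_i-\eta_i\mathbf 1)+\boldsymbol\varepsilon_j,\tag{1}$$

*where the vectors $\boldsymbol\varepsilon_j\sim\mathcal N(\mathbf 0,\lambda_j\mathbf I)$ are independent.*

This is the model of Hartwig *et al.* [2021], whose transition matrix has the blocks $\beta_{ij}\boldsymbol W_{ij}^T$.

### 2.2 Schemas, Twins, and Databases

**Definition 2.** *The* schema *is the list $\boldsymbol L_1,\dots,\boldsymbol L_M$. Distinct PRVs $i,j$ are* twins *if $\boldsymbol L_i=\boldsymbol L_j$. A* class *consists of a PRV and its twins. The* twin order *is the restriction of $\prec$ to pairs of twins. A* database *is one draw of $(\boldsymbol X_1,\dots,\boldsymbol X_M)$.*

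For a set $S$ of logvars, let

$$\boldsymbol V_S=\{j:\boldsymbol L_j\supseteq S\},\qquad \boldsymbol C_S=\{j:\boldsymbol L_j=S\},\qquad \boldsymbol F_S=\boldsymbol V_S\setminus\boldsymbol C_S.$$

The PRVs in $\boldsymbol F_S$ are called *finer* than $S$. The nonempty sets of the form $\boldsymbol L_i\cap\boldsymbol L_j$, including the case $i=j$, make up a family $\mathbb S$ with at most $M^2$ members.

## 3 Overlaps as Interventions in the Lifted Joint

This section shows that an observational database is equivalent to a collection of experiments on a network with only $M$ nodes.

For each logvar $L$, fix an $(n_L-1)\times n_L$ matrix $\boldsymbol H_L$ with orthonormal rows that are orthogonal to $\mathbf 1$. For $S\subseteq\boldsymbol L_j$, define

$$\boldsymbol H_j^S=\bigotimes_{L\in\boldsymbol L_j}\begin{cases}\boldsymbol H_L&L\in S\\ n_L^{-1/2}\mathbf 1^T&L\notin S\end{cases}\qquad\text{and}\qquad \boldsymbol Z_j^S=\boldsymbol H_j^S\boldsymbol X_j\in\mathbb R^{d_S}.$$

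We call $(\boldsymbol Z_j^S)_{j\in\boldsymbol V_S}$ the *stratum* $S$. Let

$$c_{ij}=\beta_{ij}\sqrt{n_{\boldsymbol L_i\triangle\boldsymbol L_j}}.$$

The *reduced network* is the propositional GBN $Z_j=\sum_i c_{ij}Z_i+\xi_j$ with independent $\xi_j\sim\mathcal N(0,\lambda_j)$.

**Theorem 1.** *The strata are independent and together form an orthogonal transformation of the database. For $S\neq\emptyset$, stratum $S$ consists of $d_S$ independent samples from the reduced network under the intervention that sets every node outside $\boldsymbol V_S$ to zero:*

$$\boldsymbol Z_j^S=\sum_{i\in\boldsymbol V_S}c_{ij}\boldsymbol Z_i^S+\boldsymbol\xi_j^S,\qquad \boldsymbol\xi_j^S=\boldsymbol H_j^S\boldsymbol\varepsilon_j.\tag{2}$$

*After subtracting its mean, stratum $\emptyset$ is one sample from the reduced network.*

*Proof.* Stacking the matrices $\boldsymbol H_j^S$ over all $S\subseteq\boldsymbol L_j$ gives, up to row order, a Kronecker product of orthogonal matrices. Hence all entries of all $\boldsymbol\xi_j^S$ are independent, with law $\mathcal N(0,\lambda_j)$.

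Compute $\boldsymbol H_j^S\boldsymbol W_{ij}$ one logvar at a time. A shared logvar contributes its factor of $\boldsymbol H_j^S$. A logvar in $\boldsymbol L_i\setminus\boldsymbol L_j$ contributes $\sqrt{n_L}\cdot n_L^{-1/2}\mathbf 1^T$. A logvar in $\boldsymbol L_j\setminus\boldsymbol L_i$ contributes $0$ if it lies in $S$, and $\sqrt{n_L}$ otherwise. Therefore,

$$\boldsymbol H_j^S\boldsymbol W_{ij}=\begin{cases}\sqrt{n_{\boldsymbol L_i\triangle\boldsymbol L_j}}\;\boldsymbol H_i^S&i\in\boldsymbol V_S\\ \mathbf 0&\text{otherwise.}\end{cases}$$

Now multiply Eq. (1) by $\boldsymbol H_j^S$. For $S\ne\emptyset$, the means vanish because $\boldsymbol H_j^S\mathbf 1=\mathbf 0$. ∎

Let $\boldsymbol\Sigma^S$ be the covariance matrix of one sample in stratum $S$. For $S\neq\emptyset$, its empirical version has the entries $\hat\Sigma^S_{ij}=\langle\boldsymbol Z_i^S,\boldsymbol Z_j^S\rangle/d_S$. For $P\subseteq\boldsymbol V_S$, let $v_S(j\mid P)$ be the smallest variance of $Z_j-\sum_{i\in P}a_iZ_i$ under $\boldsymbol\Sigma^S$. Define $\hat v_S(j\mid P)$ in the same way under $\hat{\boldsymbol\Sigma}^S$. Adding $j$ to $P$ multiplies $\det\boldsymbol\Sigma^S_{PP}$ by $v_S(j\mid P)$, and likewise for the empirical versions.

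## 4 Lifted Learning

The algorithm visits the strata from fine to coarse. When it reaches $S$, it has already estimated the noise variances of all finer PRVs. It uses them to decide where the class $\boldsymbol C_S$ belongs in the order, which in turn reveals the variances of that class.

### 4.1 The Algorithm and Its Guarantee

Fix a failure probability $\delta\in(0,1)$, and let $\ell=\ln(4M^3/\delta)$. For $S\in\mathbb S$, define recursively

$$x_S=\sqrt{\ell/d_S},\qquad \tau_S=2x_S+12M\max_{j\in\boldsymbol F_S}\tau_{\boldsymbol L_j},\qquad \epsilon_S=10\sqrt{M\tau_S},\tag{3}$$

where an empty maximum is zero. These numbers do not depend on the parameters or the data. Call $S$ *admissible* if $\epsilon_S\le1$. In that case, $\boldsymbol L_j$ is admissible for every $j\in\boldsymbol F_S$.

**Algorithm 1.** The input is a database and the twin order. Process the admissible sets $S\in\mathbb S$ by decreasing size. For each of them, start with $P=\emptyset$ and repeat the following steps until $P=\boldsymbol V_S$.

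1. If some $j\in\boldsymbol F_S\setminus P$ satisfies $\hat v_S(j\mid P)\le e^{\tau_S}\hat\lambda_j$, select any such $j$.
2. Otherwise, select the first $j\in\boldsymbol C_S\setminus P$ in the twin order, and set $\hat\lambda_j=\hat v_S(j\mid P)$. If there is no such $j$, abandon this stratum and those that depend on it.
3. Let $\hat{\boldsymbol c}_j^S$ be the least-squares coefficients of $\boldsymbol Z_j^S$ on $(\boldsymbol Z_i^S)_{i\in P}$, with zeros outside $P$. Add $j$ to $P$.

For $i\ne j$ with $\boldsymbol L_i\cap\boldsymbol L_j=S$, output $\hat\beta_{ij}=\hat c^S_{ij}/\sqrt{n_{\boldsymbol L_i\triangle\boldsymbol L_j}}$.

We measure errors on two scales that do not depend on the units of the PRVs. With $\boldsymbol c_j=(c_{ij})_{i\in\boldsymbol V_S}$, the error of the structural equation of $j$ is

$$\Delta_j^S=\sqrt{(\hat{\boldsymbol c}_j^S-\boldsymbol c_j)^T\boldsymbol\Sigma^S(\hat{\boldsymbol c}_j^S-\boldsymbol c_j)/\lambda_j}.$$

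For $S=\boldsymbol L_i\cap\boldsymbol L_j$, the unit of a single coefficient is

$$s_{ij}=\sqrt{\frac{\lambda_j}{n_{\boldsymbol L_i\triangle\boldsymbol L_j}\;v_S(i\mid\boldsymbol V_S\setminus\{i,j\})}}.$$

This is the usual regression scale: if $j$ were known to come last, least squares in stratum $S$ would have a standard error of about $s_{ij}/\sqrt{d_S}$. Let $\hat s_{ij}$ be the same expression with $\hat\lambda_j$ and $\hat v_S$.

**Theorem 2.** *For every parameterized GBN with the given twin order, the following holds with probability at least $1-\delta$, simultaneously for all admissible $S\in\mathbb S$. Stratum $S$ is completed, and:*

*(a) $\Delta_j^S\le\epsilon_S$ for all $j\in\boldsymbol V_S$.*

*(b) $|\hat\beta_{ij}-\beta_{ij}|\le\epsilon_Ss_{ij}$ for all $i\ne j$ with $\boldsymbol L_i\cap\boldsymbol L_j=S$.*

*(c) For these pairs, the interval $\hat\beta_{ij}\pm2\epsilon_S\hat s_{ij}$ contains $\beta_{ij}$. It excludes zero whenever $|\beta_{ij}|>4\epsilon_Ss_{ij}$.*

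Thus, reporting an edge when its interval excludes zero produces no false or reversed edges and finds all sufficiently strong ones.

To see the size of $\epsilon_S$, note that $x_{\boldsymbol L_j}\le x_S$ for $j\in\boldsymbol F_S$. Induction in Eq. (3) gives $\tau_S\le2(13M)^{r-|S|}x_S$. Since $d_S\ge n_S/2^r$,

$$\epsilon_S=O(n_S^{-1/4})\quad\text{for a fixed schema and fixed }\delta.\tag{4}$$

If all $n_L>576M^2$, then $x_{\boldsymbol L_j}\le x_S/(24M)$. The same induction gives $\tau_S\le4x_S$, so

$$\epsilon_S\le20\,(M^2\ell/d_S)^{1/4}.\tag{5}$$

The next three subsections prove Theorem 2.

### 4.2 Sampling Error

**Lemma 1.** *With probability at least $1-\delta$, every admissible $S$ satisfies the following, with $x=x_S$:*

$$\|\boldsymbol\xi_j^S\|^2/d_S\le e^{2x}\lambda_j\quad\text{for all }j\in\boldsymbol V_S,\tag{6}$$

$$\ln\det\boldsymbol\Sigma^S_{PP}\le\ln\det\hat{\boldsymbol\Sigma}^S_{PP}+12Mx\quad\text{for all }P\subseteq\boldsymbol V_S,\tag{7}$$

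$$e^{-8Mx}\boldsymbol\Sigma^S\preceq\hat{\boldsymbol\Sigma}^S\preceq e^{8Mx}\boldsymbol\Sigma^S.\tag{8}$$

*Proof.* Write $d=d_S$. Admissibility gives $x\le1/(200M)$, and $\ell>1$.

A $\chi^2_d$ variable exceeds $d+2\sqrt{d\ell}+2\ell$ with probability at most $e^{-\ell}$ [Laurent and Massart, 2000, Lemma 1]. As $1+2x+2x^2\le e^{2x}$, Eq. (6) fails with probability at most $Me^{-\ell}$.

For fixed $P$, the ratio $\det\hat{\boldsymbol\Sigma}^S_{PP}/\det\boldsymbol\Sigma^S_{PP}$ is distributed as a product of independent variables $\chi^2_{d-k}/d$ for $k=0,\dots,|P|-1$ [Muirhead, 1982, Theorem 3.2.15]. For a positive integer $t<m/2$,

$$\mathbb E\,(\chi_m^2)^{-t}=\prod_{a=1}^t(m-2a)^{-1}.$$

Take $t=\lceil xd\rceil$. Since $xd=\ell/x\ge M$, we have $M+2t\le5xd$. So the moment of order $-t$ of the ratio is at most $(1-5x)^{-Mt}\le e^{10Mxt}$. By Markov's inequality, the ratio is below $e^{-12Mx}$ with probability at most $e^{-2Mxt}\le e^{-2M\ell}$. Summing over at most $2^M$ sets $P$, Eq. (7) fails with probability at most $e^{-\ell}$.

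The singular values of a standard Gaussian matrix with $d$ rows and at most $M$ columns lie within $\sqrt M+\sqrt{2\ell}$ of $\sqrt d$, except with probability $2e^{-\ell}$ [Vershynin, 2012, Corollary 5.35]. The relative deviation $y$ is at most $2.5Mx\le 1/80$, so $(1\pm y)^2$ lies between $e^{-3y}$ and $e^{3y}$. Whitening by $\boldsymbol\Sigma^S$ gives Eq. (8).

The total failure probability is at most $M^2(M+3)e^{-\ell}\le\delta$. ∎

### 4.3 A Potential for Orders

Weak edges can cause the algorithm to select PRVs in a wrong order. The following potential bounds the harm. Fix $S$, drop it from the notation, and let

$$\Phi(P)=\ln\det\boldsymbol\Sigma_{PP}-\sum_{i\in P}\ln\lambda_i.$$

For a linear combination of the $Z_i$, let $\|\cdot\|$ denote its standard deviation in the stratum.

**Lemma 2.** *Every $P$ satisfies $\Phi(P)\ge0$. For $j\notin P$, let $\rho$ be the population residual of $Z_j$ regressed on $(Z_i)_{i\in P}$, and let $v=v(j\mid P)/\lambda_j$. Then*

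$$\|\rho-\xi_j\|^2/\lambda_j\le v-1+2\big(e^{\Phi(P)}-1\big)\sqrt v.$$

*Proof.* Rescale the variables so that all $\lambda_i=1$. Write $\boldsymbol Z=\boldsymbol A\boldsymbol\xi$. In the true order, $\boldsymbol A$ is triangular with unit diagonal, so all its principal minors equal one. Let $\bar P=\boldsymbol V_S\setminus P$ and $\boldsymbol R=\boldsymbol A_{PP}^{-1}\boldsymbol A_{P\bar P}$. Then $\boldsymbol\Sigma_{PP}=\boldsymbol A_{PP}(\mathbf I+\boldsymbol R\boldsymbol R^T)\boldsymbol A_{PP}^T$, and hence

$$e^{\Phi(P)}=\det(\mathbf I+\boldsymbol R\boldsymbol R^T)\ge1+\|\boldsymbol R\|_{\mathrm{op}}^2.\tag{9}$$

This proves the first claim.

Identify each linear combination with its vector of coefficients in $\boldsymbol\xi$. The span of $(Z_i)_{i\in P}$ is then the row space of $[\mathbf I\;\;\boldsymbol R]$. The residual is orthogonal to this space, so $\rho_P=-\boldsymbol R\rho_{\bar P}$, and $\|\rho_P\|\le\|\boldsymbol R\|_{\mathrm{op}}\sqrt v$.

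The linear functional $f(u)=u_j-\langle u_P,\boldsymbol R_{\cdot j}\rangle$ vanishes on the same row space. Therefore,

$$f(\rho)=f(Z_j)=A_{jj}-\boldsymbol A_{jP}\boldsymbol A_{PP}^{-1}\boldsymbol A_{Pj}=1,$$

because this Schur complement is a ratio of two principal minors. It follows that $\rho_j\ge1-\|\boldsymbol R\|_{\mathrm{op}}^2\sqrt v$. Substitute this into $\|\rho-\xi_j\|^2=v-2\rho_j+1$ and use Eq. (9). ∎

### 4.4 Proof of Theorem 2

Assume the event of Lemma 1. We show by induction over the processing order that stratum $S$ is completed and that

$$|\ln(\hat\lambda_j/\lambda_j)|\le12M\tau_S\qquad\text{for all }j\in\boldsymbol C_S.\tag{10}$$

Write $x=x_S$, $\tau=\tau_S$, and $w=M\tau\le1/100$. The induction hypothesis and Eq. (3) give

$$|\ln(\hat\lambda_j/\lambda_j)|\le\tau-2x\qquad\text{for all }j\in\boldsymbol F_S.\tag{11}$$

**Each selection has a small residual variance.** Consider any iteration, and let $j^*$ be the first element of $\boldsymbol V_S\setminus P$ in the true order. All its parents in $\boldsymbol V_S$ belong to $P$, even if earlier selections were wrong. So $\boldsymbol\xi^S_{j^*}$ is one of the candidate residuals in the regression on $P$, and Eq. (6) gives

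$$\hat v(j^*\mid P)\le e^{2x}\lambda_{j^*}.$$

If $j^*\in\boldsymbol F_S$, then $j^*$ passes the test of Step 1 by Eq. (11). Consequently, Step 2 is reached only if $j^*\in\boldsymbol C_S$, and then it selects $j^*$. In particular, the stratum is never abandoned. By Eq. (11) again, the PRV $j$ selected in either step satisfies

$$\hat v(j\mid P)\le e^{2\tau}\lambda_j.$$

**The potential stays small.** Multiply these inequalities over the iterations and apply Eq. (7). As $x\le\tau/2$, every set $P$ that the algorithm builds satisfies

$$0\le\Phi(P)\le2M\tau+12Mx\le8w.\tag{12}$$

For a selected $j$, we have $\ln(v(j\mid P)/\lambda_j)=\Phi(P\cup\{j\})-\Phi(P)$, which is at most $8w$ in absolute value. By Eq. (8), the logarithms of $v$ and $\hat v$ differ by at most $4w$. This proves Eq. (10) and completes the induction.

**Part (a).** Rescale so that $\lambda_j=1$, and let $y=e^{8w}-1\le8.4w$. Then $v=v(j\mid P)\le1+y\le1.09$. Lemma 2 and Eq. (12) give

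$$\|\rho-\xi_j\|^2\le y+2y\sqrt{1.09}\le3.1y.$$

Let $\hat\rho=Z_j-\sum_i\hat c^S_{ij}Z_i$, with the estimated coefficients regarded as fixed. It minimizes the empirical variance, so two applications of Eq. (8) give $\|\hat\rho\|^2\le e^{8w}v$. Since $\hat\rho-\rho$ is orthogonal to $\rho$,

$$\|\hat\rho-\rho\|^2=\|\hat\rho\|^2-v\le1.09y.$$

Finally, $\hat\rho-\xi_j=\sum_i(c_{ij}-\hat c^S_{ij})Z_i$, and thus

$$\Delta_j^S=\|\hat\rho-\xi_j\|\le\big(\sqrt{3.1}+\sqrt{1.09}\big)\sqrt{8.4w}\le10\sqrt w=\epsilon_S.$$

**Part (b).** The combination $\sum_k(c_{kj}-\hat c^S_{kj})Z_k$ does not involve $Z_j$. Its variance is therefore at least $(c_{ij}-\hat c^S_{ij})^2\,v(i\mid\boldsymbol V_S\setminus\{i,j\})$. Apply part (a).

**Part (c).** Equations (8), (10), and (11) give $|\ln(\hat s_{ij}/s_{ij})|\le8w$. So $\hat s_{ij}$ and $s_{ij}$ differ by a factor of at most $1.09$. Both claims now follow from part (b). ∎

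### 4.5 Consequences

**Corollary 1.** *Two parameterized GBNs with the same schema, domain sizes, twin order, and joint distribution have the same parameters.*

*Proof.* The joint distribution determines the means and every $\boldsymbol\Sigma^S$. Run Algorithm 1 on these exact matrices with $x_S=\tau_S=0$, including $S=\emptyset$. The preceding proof applies with $w=0$ and shows that the algorithm returns all $\lambda_j$ and $\beta_{ij}$. ∎

The guarantee for an overlap $S$ uses only the strata that contain $S$. It therefore survives substantial departures from Definition 1.

**Corollary 2** (Hidden variables and non-Gaussian noise)**.** *Fix $S\in\mathbb S$. In place of Eq. (1), suppose only that every $j\in\boldsymbol V_S$ satisfies*

$$\boldsymbol X_j=\sum_{i\in\boldsymbol V_S,\;i\prec j}\beta_{ij}\boldsymbol W_{ij}\boldsymbol X_i+\sum_{L\in S}\boldsymbol U_{j,L}+\boldsymbol\varepsilon_j,$$

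*where each $\boldsymbol U_{j,L}$ is an arbitrary random array that is constant along $L$. Then Theorem 2 holds for $S$, if $S$ is admissible.*

*It also holds if the noise entries are merely independent, with mean zero, variance $\lambda_j$, and fourth moment at most $\kappa\lambda_j^2$. In that case, Eq. (3) is used with $x_T=M^2\sqrt{(\kappa+1)/(\delta d_T)}$ for all $T\in\mathbb S$.*

*Proof.* For $T\supseteq S$, the matrix $\boldsymbol H_j^T$ annihilates every $\boldsymbol U_{j,L}$. So Eq. (2) holds in all strata that the computation for $S$ uses. This proves the first claim.

For the second, normalize the noise to unit variance, and let $\hat{\boldsymbol\Xi}$ be the empirical covariance matrix of the $\boldsymbol\xi_j^T$. Its mean is $\mathbf I$. Since the $\boldsymbol H_j^T$ have orthonormal rows, an off-diagonal entry has variance $1/d_T$. A diagonal entry equals $\boldsymbol\varepsilon^T\boldsymbol Q\boldsymbol\varepsilon/d_T$ for an orthogonal projection $\boldsymbol Q$ of rank $d_T$. Its variance is

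$$\Big(2d_T+\sum_a(\mathbb E\varepsilon_a^4-3)Q_{aa}^2\Big)\Big/d_T^2\le(\kappa+1)/d_T.$$

Markov's inequality for the squared Frobenius norm gives $\|\hat{\boldsymbol\Xi}-\mathbf I\|_{\mathrm{op}}\le x_T$, except with probability $\delta/M^2$. On this event, $(1-x_T)\boldsymbol\Sigma^T\preceq\hat{\boldsymbol\Sigma}^T\preceq(1+x_T)\boldsymbol\Sigma^T$, and Eqs. (6) to (8) hold. The rest of the proof uses only second moments. ∎

In particular, a hidden PRV does no harm to the estimates for $S$ as long as it lacks one logvar of $S$.

## 5 Handling Twins

The twin order cannot be learned in general. Two twins occur in exactly the same strata. If they are joined by a single edge and have equal marginal variances, exchanging them reverses the edge and preserves the law of the database. When the twin order is unknown, the union of the intervals of Theorem 2 over all possible twin orders is still a valid confidence set.

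This section determines when effects *across* classes are identifiable without the twin order. In stratum $S$, solve the equations of a class $\boldsymbol C_T\subseteq\boldsymbol V_S$ for its members:

$$\boldsymbol Z_{\boldsymbol C_T}=\boldsymbol\alpha_T\,\boldsymbol Z_{\boldsymbol V_S\setminus\boldsymbol C_T}+\text{noise with covariance }\boldsymbol\Gamma_T.$$

We call $(\boldsymbol\alpha_T,\boldsymbol\Gamma_T)$ the *mechanism* of the class. It gives the law of the class when all other nodes are set by intervention.

**Theorem 3.** *Fix a schema and a set $S$ of logvars. No twin order is given.*

*(a) The matrices $\boldsymbol\Sigma^{T}$ for $T\supseteq S$ determine the mechanisms in stratum $S$, for all networks on the schema, if and only if no $j\in\boldsymbol V_S$ has both a twin and a finer PRV $k$, meaning $\boldsymbol L_j\subsetneq\boldsymbol L_k$.*

*(b) For every schema, the mechanisms are determined by these matrices at two choices of domain sizes, provided that one choice is strictly larger in every logvar.*

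*Proof.* For necessity in (a), let $j,j'$ be twins with a finer PRV $k$. Take the reduced network

$$Z_j\sim\mathcal N(0,1),\qquad Z_k=Z_j+\mathcal N(0,1),\qquad Z_{j'}=\tfrac12Z_k+\mathcal N(0,\tfrac12),$$

with all other nodes isolated. Its covariance matrix is symmetric under exchanging $j$ and $j'$. A stratum contains either all three nodes or at most $k$. So the exchanged network has the same matrices $\boldsymbol\Sigma^T$, although $k$ now has a different parent.

For sufficiency and for (b), consider two networks $G,G'$ with the same matrices. We may discard the PRVs outside $\boldsymbol V_S$, and we use induction on $|\boldsymbol V_S|$. Let $j$ be last in $G$, and let $T=\boldsymbol L_j$. We claim that all children of $j$ in $G'$ are twins of $j$.

For $S\subseteq S'\subseteq T$, compute a diagonal entry of the inverse covariance matrix in both networks:

$$\frac1{\lambda_j}=\big((\boldsymbol\Sigma^{S'})^{-1}\big)_{jj}=\frac1{\lambda'_j}+\sum_{k\in\boldsymbol V_{S'}}\frac{(c'_{jk})^2}{\lambda'_k}.\tag{13}$$

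Comparing $S'=S$ with $S'=T$ shows that all children of $j$ in $G'$ lie in $\boldsymbol V_T$. It remains to exclude finer children.

- In (a), there is nothing to prove unless a finer PRV exists, in which case $j$ has no twin. For every $T'\supseteq S$, we have $\det\boldsymbol\Sigma^{T'}=\prod_{k\in\boldsymbol V_{T'}}\lambda_k$. By downward induction on $T'$, these determinants determine the product of the variances in each class. Hence $\lambda_j=\lambda_j'$, and Eq. (13) excludes all children.
- In (b), a finer child $k$ has $(c'_{jk})^2=(\beta'_{jk})^2n_{\boldsymbol L_k\setminus T}$. The right side of Eq. (13) would then grow with the domain sizes, whereas the left side is constant.

This proves the claim. Now delete $j$ from both networks. To do so, remove its row from $\boldsymbol\alpha_T$ and its row and column from $\boldsymbol\Gamma_T$. Then rewrite the remaining class as a triangular system in its old order. Row $k$ of $\boldsymbol\alpha_T$ involves only PRVs that precede $k$, so the result is acyclic.

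Because twins occur in the same strata and have the same scaling factors, the result is a parameterized GBN whose parameters do not depend on the domain sizes. Its covariance matrices are the old ones with $j$ deleted. The condition in (a) is preserved, so the mechanisms of the smaller networks agree by induction.

Finally, $Z_j$ occurs in no mechanism other than that of its own class. The density of that mechanism is therefore the density of the smaller mechanism times the conditional density of $Z_j$ given all other nodes. The latter is determined by $\boldsymbol\Sigma^S$. ∎

Theorem 3 concerns identifiability only. It does not assert a uniform rate.

## 6 Complexity

### 6.1 Runtime

Let $N$ be the number of ground randvars. With Helmert contrasts as $\boldsymbol H_L$, each Kronecker factor can be applied in linear time using prefix sums. One matrix $\hat{\boldsymbol\Sigma}^S$ therefore costs $O((r+M)N)$ arithmetic operations. Updating a Schur complement after each selection gives all residual variances and regressions of a stratum in $O(M^3)$ operations. The total is

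$$O\big(M^2(M+r)N+M^5\big).$$

Only the first term depends on the domain sizes, and the algorithm never enumerates orders or subsets of logvars.

### 6.2 Sample Complexity

The exponent $1/4$ is slower than the usual parametric exponent $1/2$. The next theorem shows that Eqs. (4) and (5) nevertheless have the right form.

**Theorem 4.** *The following lower bounds hold for every estimator that receives one database and the twin order.*

*(a) Fix any schema, domain sizes, and twin order. Let $\boldsymbol L_i\ne\boldsymbol L_j$ and $S=\boldsymbol L_i\cap\boldsymbol L_j$. For some network, with probability at least $1/4$,*

$$|\hat\beta_{ij}-\beta_{ij}|\ge\tfrac12\,n_S^{-1/4}s_{ij}.$$

*(b) Let each of $M\ge3$ PRVs have one private logvar and one common logvar $L_0$, with $n=n_{L_0}\ge M^2$. For some network, with probability at least $1/4$,*

$$\max_j\Delta_j^{\{L_0\}}\ge\tfrac1{18}\,(M^2/n)^{1/4}.$$

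*Proof of (a).* Set all means to zero and all noise variances to one, and let $\theta=n_S^{-1/4}$. Compare the network whose only edge has $c_{ij}=\theta$ with the network whose only edge has $c_{ji}=\theta$. Both can be given the prescribed twin order.

The two laws differ only in the strata $T\subseteq S$, which hold $\sum_{T\subseteq S}d_T=n_S$ samples in total. There, the covariance matrices of $(Z_i,Z_j)$ are

$$\begin{pmatrix}1&\theta\\ \theta&1+\theta^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1+\theta^2&\theta\\ \theta&1\end{pmatrix}.$$

Their Kullback–Leibler divergence is $\theta^4/2$. The laws of the databases thus have divergence $1/2$, and total variation distance at most $1/2$ by Pinsker's inequality. Every test between them errs with probability at least $1/4$ under one of them. In both networks, $s_{ij}\le n_{\boldsymbol L_i\triangle\boldsymbol L_j}^{-1/2}$, and the two values of $\beta_{ij}$ differ by $\theta\,n_{\boldsymbol L_i\triangle\boldsymbol L_j}^{-1/2}$. Testing by the nearer value gives the claim. ∎

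*Proof of (b).* Let $k=\lfloor(M-1)/2\rfloor\ge M/4$ and $\theta=(16n)^{-1/4}$. Choose one node $h$ as a hub and arrange $2k$ others in pairs. A leftover node stays isolated, with unit variance. All means are zero. Let $Q$ be the law under which the paired nodes are independent standard normals and $Z_h$ is $\theta$ times their sum plus independent standard normal noise.

Each $\boldsymbol\sigma\in\{1,2\}^k$ marks one node of each pair as early and the other as late. Factorize $Q$ in the order early nodes, hub, late nodes:

- The early nodes have conditional variance $1$.
- The hub has coefficient $\theta$ on each early node and conditional variance $1+k\theta^2\le2$.
- If $m$ late nodes remain, the next one has conditional variance $v=(1+(m-1)\theta^2)/(1+m\theta^2)$, so $1\le1/v\le1+\theta^2$.

Define a reduced network $G_{\boldsymbol\sigma}$ by keeping all regression coefficients and raising the conditional variances of the late nodes to $1$. Its noise variances do not depend on $\boldsymbol\sigma$. Its covariance matrix dominates that of $Q$, and

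$$\mathrm{KL}(G_{\boldsymbol\sigma}\,\|\,Q)=\sum_{\text{late nodes}}\tfrac12\big(1/v-1+\ln v\big)\le k\theta^4/4.$$

A stratum that contains a private logvar has at most one node and carries no information about $\boldsymbol\sigma$. The strata $\{L_0\}$ and $\emptyset$ together hold $n$ samples from $G_{\boldsymbol\sigma}$. For uniform $\boldsymbol\sigma$, the mutual information with the database is therefore at most $nk\theta^4/4=k/64$.

Let $t_a$ be the total variation distance between the two laws of the database conditional on $\sigma_a$. By Pinsker's inequality, the database carries information at least $t_a^2/2$ about $\sigma_a$. The coordinates of $\boldsymbol\sigma$ are independent, so $\sum_at_a^2/2\le k/64$. Thus the average of the $t_a$ is at most $0.18$. Any guess of $\boldsymbol\sigma$ has at least $0.41k$ wrong coordinates in expectation, and hence at least $k/5$ with probability at least $1/4$.

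Given estimated coefficients for the hub, guess for each pair the nearer of the patterns $(\theta,0)$ and $(0,\theta)$. Each wrong guess contributes at least $\theta^2/2$ to the squared Euclidean error. Under $G_{\boldsymbol\sigma}$, the covariance matrix of the nodes other than $h$ dominates $\mathbf I$, and $\lambda_h\le2$. With probability at least $1/4$, therefore,

$$\big(\Delta_h^{\{L_0\}}\big)^2\ge\frac{k\theta^2}{20}\ge\frac{M}{320\sqrt n}.$$

This holds on average over $\boldsymbol\sigma$, and hence for some $\boldsymbol\sigma$. ∎

By part (a), the effective sample size for an edge is the size of its overlap, however large the rest of the database is. For disjoint logvars, $n_S=1$, and the error stays bounded away from zero. By part (b) and Eq. (5), when domains are large, an overlap with about $M^2/\epsilon^4$ degrees of freedom is sufficient and, in the worst case, necessary for error $\epsilon$, up to a logarithmic factor.

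## 7 Conclusion and Outlook

Overlaps make one observational database equivalent to a family of experiments. Given the order among twins, these experiments suffice to learn all coefficients between overlapping PRVs, with confidence intervals that are valid for all parameter values. The algorithm is linear in the size of the database, and its rate is minimax optimal for edges between classes. Hidden PRVs are harmless when they do not contain the overlap in question.

The results require linear equations and complete tables, and the constants have not been optimized. Three questions remain open. The first is whether the uniform guarantee extends to tables with missing entries, where the strata no longer separate. The second is the optimal rate for mechanisms when twins are unordered but Theorem 3 ensures identifiability. The third is whether the factor exponential in $r$ that is hidden in Eq. (4) is necessary for small domains.
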